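\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{proposition}{\textbf{Proposition}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{example}{\textbf{Example}}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MQ}{\overline{\mathcal{A}}}
\newcommand{\PB}{A_{\infty}}
\newcommand{\dsr}{d_{\mathrm{SR}}}
\newcommand{\Bsr}{B_{\mathrm{SR}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ad}{ad}

\title[The Mather quotient under nonholonomic constraints]{The dimension of the Mather quotient for control systems with nonholonomic constraints}
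\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the quotient Aubry set, or Mather quotient, of a convex and coercive Lagrangian $L(x,u)$ for a driftless system on $\T^d$ given by $m<d$ smooth, pointwise independent H\"ormander vector fields. For smooth Tonelli Lagrangians, the rest points of the Aubry set contribute a set of Hausdorff dimension zero to the quotient. We prove that, under constraints and for smooth $L(\cdot,0)$, they contribute a set of dimension at most $(Q-m)/2$, where $Q$ is the largest homogeneous dimension on the Aubry set. For every such system, equality holds for some smooth mechanical Lagrangian whose Mather quotient is homeomorphic to a ball of dimension $d-m$. If $L(\cdot,0)$ is only of class $C^k$ with $k\ge4$, the bound increases by $2(m-1)/(k+2)$, and this is attained by examples of corank one. For smooth $L(\cdot,0)$ and in the absence of nonconstant singular minimizers, the whole quotient has dimension at most $\max\{Q-m,d-1\}/2$.
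\end{abstract}
\maketitle

\section{Introduction}

This paper determines how large the set of static classes of rest points can be in an optimal control problem with nonholonomic constraints. The state equation is $\dot\gamma=\sum_{i=1}^m u_if_i(\gamma)$ on the torus $\T^d$, where the $m<d$ vector fields $f_i$ are smooth, pointwise independent and bracket generating. The cost is a Lagrangian $L(x,u)$, convex and coercive in $u$. For the background in sub-Riemannian geometry see \cite{ABB}.

Cannarsa and Mendico \cite{CM} built an Aubry-Mather theory for such systems. One of their main conclusions is that, on the projected Aubry set $\A$, critical solutions have a horizontal differential, which is determined by the static curves. They exclude all singular minimizing controls except the zero control, which is always singular when $m<d$. This suggests two questions. Once the horizontal differential of a critical solution is fixed on $\A$, how much freedom is left in its values? And what is the effect of the one singular control that cannot be excluded? The freedom in question is measured by the Mather quotient $\MQ$, the metric space obtained from $\A$ by symmetrizing Peierls' barrier. The zero control is responsible for the part $\MQ^0$ of the quotient that comes from rest points. We show that this part can be large, and we find the optimal bound for its dimension.

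For Tonelli Lagrangians $\MQ^0$ is small. Mather asked whether $\MQ$ is totally disconnected for smooth data. He proved this in dimension two \cite{M1} and gave counterexamples of finite smoothness \cite{M2}. Sorrentino \cite{So} proved it for sufficiently smooth mechanical Lagrangians. The closest result to ours is due to Fathi, Figalli and Rifford \cite[Theorem 1.2]{FFR}: if $L(\cdot,0)\in C^{k,1}$, then $\MQ^0$ has zero Hausdorff measure in dimension $2d/(k+3)$. In particular, it has dimension zero for smooth data. They also proved that the whole of $\MQ$ has zero length for smooth data when $d\le 3$. Under nonholonomic constraints, minimizing measures, weak KAM solutions and Aubry sets have been studied in \cite{Go,AL,CM0,SM,CM,IS}. To our knowledge, the size of the Mather quotient has not been estimated in this setting.

Let $Q$ be the maximum over $\A$ of the homogeneous dimension of the sub-Riemannian structure. Our main result (Theorem \ref{thm:main}) is that
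\begin{equation}\label{eq:intro}
\dim_H\MQ^0\le \frac{Q-m}{2}+\frac{2(m-1)}{k+2}\qquad\text{if } L(\cdot,0)\in C^k,\ k\ge4 .
\end{equation}
For smooth data the bound is $(Q-m)/2$, and it is optimal for \emph{every} system as above: it is attained by a smooth mechanical Lagrangian whose Mather quotient is homeomorphic to a closed ball of dimension $d-m$ (Corollary \ref{cor:sharp}). So total disconnectedness for mechanical Lagrangians fails under every such constraint. The second term in \eqref{eq:intro} is attained, for all $m\ge2$ and $k\ge4$, by a system with $d=m+1$ (Example \ref{ex:cantor}). If $L(\cdot,0)$ is smooth and there are no nonconstant singular minimizers, then the whole quotient has dimension at most $\frac12\max\{Q-m,d-1\}$ (Theorem \ref{thm:whole}). For a contact distribution on $\T^3$, the optimal bound over all smooth Lagrangians is therefore $1$.

We also describe the metric for smooth mechanical Lagrangians whose potential has positive definite horizontal Hessian on $\A$. In this case the Mather distance is comparable to the square of the sub-Riemannian distance (Theorem \ref{thm:well}). Where the step is two and $\A$ is a submanifold of dimension $d-m$, it is given to first order by an explicit norm (Theorem \ref{thm:finsler}).

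The proof in \cite{FFR} integrates along the disks given by Morse's vanishing lemma. Such disks need not contain any admissible curve, so a different argument is needed here. We follow Yomdin's method \cite{Yo,YC} and replace the data by Taylor polynomials on small cubes. Then we push each rest point along admissible curves, at almost no cost, onto a semialgebraic set of codimension $m$. Trajectories of horizontal gradients of polynomials can have infinite length \cite{DKO}, so we use instead vector fields that stay in a fixed cone on each stratum.

Section \ref{sec:ass} contains the assumptions and the estimates of Nagel, Stein and Wainger that we use. In Section \ref{sec:quot} we define the Mather quotient and compare its distance with an Agmon distance. The upper bounds are proved in Section \ref{sec:dim}. Section \ref{sec:wells} deals with nondegenerate wells and with the optimality of the bounds.

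\section{Assumptions}\label{sec:ass}

Let $\T^d=\R^d/2\pi\mathbb Z^d$, let $m<d$, and let $F=[f_1|\dots|f_m]$ be a family of vector fields on $\T^d$. A \emph{trajectory} is an absolutely continuous curve $\gamma$, defined on a compact interval, such that
\begin{equation*}
\dot\gamma(t)=F(\gamma(t))u(t)
\end{equation*}
for an integrable control $u$ with values in $\R^m$. For a word $I=(i_1,\dots,i_j)$ we put $|I|=j$ and $f_I=[f_{i_1},[f_{i_2},\dots,f_{i_j}]]$. We write $\Delta^j_x$ for the span of the vectors $f_I(x)$ with $|I|\le j$, and we set $\Delta^0=\{0\}$, $\Delta=\Delta^1$. The following two assumptions hold throughout.
\begin{itemize}
\item[{\bf (F)}] The $f_i$ are of class $C^\infty$ and linearly independent at every point, and there is $s$ such that $\Delta^s_x=\R^d$ for all $x$.
\item[{\bf (L)}] $L\in C^2(\T^d\times\R^m)$ is convex in $u$, and $L(x,u)\ge K_1|u|^\sigma-K_2$ for some $\sigma>1$ and $K_1,K_2>0$.
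\end{itemize}
A trajectory is \emph{singular} if the differential of the end-point map at its control is not onto. This property does not change when time is reversed. The next assumption is used only in Theorem \ref{thm:whole}.
\begin{itemize}
\item[{\bf (S)}] No nonconstant trajectory that minimizes $\int L(\gamma,u)\,dt$, for fixed duration and fixed end-points, is singular.
\end{itemize}
If $\Delta$ is a contact distribution, then every singular trajectory is constant (see \cite{ABB}), so {\bf (S)} holds for every $L$.

The sub-Riemannian distance $\dsr(x,y)$ is the least value of $\int|u|\,dt$ over trajectories from $x$ to $y$. Its balls are denoted by $\Bsr(x,r)$. The homogeneous dimension at $x$ is
\[
Q(x)=\sum_{j=1}^s j\,(\dim\Delta^j_x-\dim\Delta^{j-1}_x)\ \ge\ m+2(d-m).
\]
The letters $c,C$ stand for positive constants that depend only on the data and may change from line to line.

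\begin{proposition}[{\bf Nagel, Stein and Wainger} \cite{NSW}]\label{prop:nsw}
The following holds.
\begin{itemize}
\item[($i$)] Uniformly in $x\in\T^d$ and $0<r\le1$, the volume of $\Bsr(x,r)$ is comparable to
\[
\sum_{|I_1|,\dots,|I_d|\le s}|\det(f_{I_1}(x),\dots,f_{I_d}(x))|\;r^{|I_1|+\dots+|I_d|}.
\]
\item[($ii$)] Let $y:[0,T]\to\T^d$ be absolutely continuous, with $\dot y=\sum_{|I|\le s}a_If_I(y)$ and $\int_0^T|a_I|\,dt\le\rho^{|I|}$ for all $I$. Then $\dsr(y(0),y(T))\le C\rho$.
\end{itemize}
\end{proposition}

In \cite{NSW}, ($ii$) is stated with $T=1$ and pointwise bounds on the $a_I$. The version above follows by reparametrization. If $\Delta^2_{x_0}=\R^d$, then ($ii$), applied to segments, gives
\begin{equation}\label{eq:step2}
\dsr(x,x')^2\le C|x-x'|\qquad\text{for $x,x'$ near $x_0$.}
\end{equation}
The least exponent with a nonzero coefficient in ($i$) is $Q(x)$. Hence $Q(\cdot)$ is upper semicontinuous and
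\begin{equation}\label{eq:volup}
\vol \Bsr(x,r)\le Cr^{Q(x)}\qquad(x\in\T^d,\ r\le1).
\end{equation}
Moreover, if $Q(\cdot)\le q$ on a compact set, then this set has a neighborhood $\mathcal U$ such that
\begin{equation}\label{eq:vollow}
\vol \Bsr(x,r)\ge cr^{q}\qquad(x\in\mathcal U,\ r\le1).
\end{equation}

\section{Mather quotient}\label{sec:quot}

\subsection{Mather distance}

Let $A_t(x,y)$ be the infimum of $\int_0^tL(\gamma,u)\,d\tau$ over trajectories that go from $x$ to $y$ in time $t$. The critical constant is $\alpha=\lim_{t\to\infty}t^{-1}\inf_yA_t(x,y)$, and it does not depend on $x$. Peierls' barrier and the projected Aubry set are
\[
\PB(x,y)=\liminf_{t\to\infty}\,[A_t(x,y)-\alpha t],\qquad \A=\{x\in\T^d:\PB(x,x)=0\}.
\]
The barrier is finite and $\A$ is nonempty; see \cite{CM,SM}. We set
\[
Q=\max_{x\in\A}Q(x),\qquad \ell(\gamma)=\int\big(L(\gamma,u)-\alpha\big)\,dt .
\]
By iterating a closed trajectory $\gamma$ one sees that $\ell(\gamma)\ge0$. In particular $\PB(x,x)\ge0$. A unit speed geodesic from $x$ to $y$ has $\ell\le C\dsr(x,y)$. Any trajectory can be closed up by such a geodesic, so $\ell$ is bounded below on the set of all trajectories. By concatenation, $\PB$ satisfies the triangle inequality and, for every trajectory $\gamma$ from $y$ to $z$,
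\begin{equation}\label{eq:conc}
\PB(x,z)\le\PB(x,y)+\ell(\gamma),\qquad \PB(y,x)\le\ell(\gamma)+\PB(z,x).
\end{equation}

\begin{definition}[{\bf Mather quotient}]
For $x,y\in\T^d$ let
\[
\delta(x,y)=\PB(x,y)+\PB(y,x).
\]
This function is nonnegative and symmetric, and it satisfies the triangle inequality. The Mather quotient $\MQ$ is the metric space obtained from $(\A,\delta)$ by identifying points at distance zero. Its points are the static classes.
\end{definition}

Let $x,y\in\A$. If $\varphi$ is dominated by $L-\alpha$, then $\varphi(y)-\varphi(x)$ lies between $-\PB(y,x)$ and $\PB(x,y)$. Both values are attained, by the critical solutions $\PB(y,\cdot)$ and $\PB(x,\cdot)$. So $\delta(x,y)$ is exactly the freedom that critical solutions have in their increment from $x$ to $y$.

\subsection{Rest points}

Constant curves are closed trajectories, so
\[
W(x):=L(x,0)-\alpha\ge0,\qquad \A^0:=\{W=0\}\subset\A .
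\]
We call the elements of $\A^0$ \emph{rest points} and denote their image in $\MQ$ by $\MQ^0$. We say that $L$ is \emph{mechanical} if $L(x,u)=\frac12|u|^2+W(x)$ with $\min W=0$. In that case $\alpha=0$, so the notation is consistent. Following \cite{Ag}, we call $\int\sqrt{2W(\gamma)}\,|u|\,dt$ the \emph{Agmon length} of a trajectory. Its infimum over trajectories from $x$ to $y$ is a pseudo-distance $d_W(x,y)$ on $\T^d$. In the Tonelli case, the estimate behind part ($ii$) of the next lemma is in \cite[Section 3.2]{FFR}.

\begin{lemma}\label{lem:agmon}
The following holds.
\begin{itemize}
\item[($i$)] $d_W(x,y)\le C\big(\sqrt{W(x)}+\dsr(x,y)\big)\dsr(x,y)$ for all $x,y\in\T^d$.
\item[($ii$)] $\delta\le Cd_W$ on $\A^0\times\A^0$.
\item[($iii$)] If $L$ is mechanical, then $\A=\A^0$ and $\PB(x,\cdot)=d_W(x,\cdot)$ for $x\in\A$. In particular $\delta=2d_W$ on $\A\times\A$.
\end{itemize}
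\end{lemma}

\begin{proof}
Since $W\ge0$ is of class $C^2$, we have $|DW|^2\le2\|D^2W\|_\infty W$. So $\sqrt W$ is Lipschitz continuous, and ($i$) follows by integration along a geodesic.

Let $\gamma$ be a trajectory from $x$ to $y$ and let $0<\eps\le1$. Reparametrize $\gamma$ so that $|u|^2=2W(\gamma)+\eps$. Then $\int|u|^2dt$ tends to the Agmon length of $\gamma$ as $\eps\to0$. The control is uniformly bounded, so Taylor's formula gives
\[
L(\gamma,u)+L(\gamma,-u)-2\alpha\le 2W(\gamma)+C|u|^2\le C|u|^2 .
\]
If $x,y\in\A^0$, we apply \eqref{eq:conc} to $\gamma$ and to the reversed trajectory. We get $\delta(x,y)\le C\int|u|^2dt$, which proves ($ii$).

Let $L$ be mechanical. With the same parametrization $L\le|u|^2$, so $\PB(x,\cdot)\le d_W(x,\cdot)$ for $x\in\A$. The reverse inequality follows from $L\ge\sqrt{2W}|u|$. Finally, let $W(x)>0$ and take a small ball around $x$ on which $W\ge c$. A closed trajectory through $x$ of duration at least $1$ either stays in this ball or reaches its boundary. In both cases its action is bounded below by a positive constant. Hence $x\notin\A$.
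\end{proof}

\begin{example}\label{ex:circle}\em
On $\T^3$ consider the contact system and the mechanical Lagrangian given by
\[
f_1=\cos x_3\,\partial_1+\sin x_3\,\partial_2,\qquad f_2=\partial_3,\qquad W=1-\cos x_3 .
\]
Here $\A=\{x_3=0\}$. Along every trajectory $|\dot x_2|\le|\sin x_3||u|\le\sqrt{2W}|u|$. So $d_W(x,y)\ge|x_2-y_2|$, where the right-hand side is the distance in $\T$.

Conversely, let $x,y\in\A$. Start at $x$, turn to $x_3=\eps$, follow $\pm f_1$ for a length $|x_2-y_2|/\sin\eps$, and turn back to $x_3=0$. Then adjust $x_1$, at no cost. The Agmon length of this trajectory tends to $|x_2-y_2|$ as $\eps\to0$. Therefore $\delta(x,y)=2|x_2-y_2|$, and $\MQ$ is a circle.
\end{example}

\begin{remark}\em
In Example \ref{ex:circle} assumption {\bf (S)} holds, but the critical solution $\PB(0,\cdot)$ equals $|x_2|$ on $\A$ and is not semiconcave. So the semiconcavity stated in \cite[Lemma 3.3]{CM} can fail at rest points. The reason is that the theorem of \cite{CR}, on which it rests, requires all minimizing controls to be nonsingular, including the zero control. Semiconcavity is not used in the present paper.
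\end{remark}

\section{Dimension of the Mather quotient}\label{sec:dim}

\subsection{Static classes of rest points}

\begin{theorem}\label{thm:main}
Assume {\bf (F)} and {\bf (L)}.
\begin{itemize}
\item[($i$)] If $W\in C^k(\T^d)$ for an integer $k\ge4$, then
\[
\dim_H\MQ^0\le\frac{Q-m}{2}+\frac{2(m-1)}{k+2}.
\]
In particular, $\dim_H\MQ^0\le(Q-m)/2$ if $W\in C^\infty(\T^d)$.
\item[($ii$)] If $F$ and $W$ are real analytic, then for every $\eta\in(0,1]$ the space $\MQ^0$ is covered by at most $C\eta^{-(Q-m)/2}$ sets of diameter at most $\eta$. In particular, $\mathcal H^{(Q-m)/2}(\MQ^0)<\infty$.
\end{itemize}
\end{theorem}

The proof requires two lemmas. In the first one, \emph{definable} means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact cubes, and it is stable under first order definitions. A family $(E_p)$ is definable if $\{(p,\zeta):\zeta\in E_p\}$ is definable. We use the following standard facts. See \cite{DM} for (a) and (b), and \cite[Chapters 3--5]{YC} for (c).
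\begin{itemize}
\item[(a)] A definable family of nonempty sets has a definable selection.
\item[(b)] A definable set of dimension at most $e$ is a $C^2$ submanifold of dimension $e$ near each of its points, except for a subset of dimension less than $e$. Outside a further subset of dimension less than $e$, a definable map on it is locally of class $C^1$, and a definable map with finitely many values is locally constant.
\item[(c)] For a definable family of subsets of $[-1,1]^d$ of dimension at most $e$, there is $C$ such that, for all $\eps\in(0,1]$, each member is covered by at most $C\eps^{-e}$ Euclidean balls of radius $\eps$.
\end{itemize}

\begin{lemma}\label{lem:skeleton}
Let $(K_p)$ be a definable family of compact subsets of $[-1,1]^d$. Let $(G_p)$ be a definable family of continuous maps from $[-1,1]^d$ to the $d\times m$ matrices of rank $m$. Then there is a definable family of sets $\Sigma_p\subset K_p$ of dimension at most $d-m$ with the following property. Every point of $K_p$ is joined to $\Sigma_p$ by a Lipschitz curve $\zeta$ in $K_p$, of Euclidean length at most $2m\sqrt d$, such that $\dot\zeta$ lies in the range of $G_p(\zeta)$ almost everywhere.
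\end{lemma}

\begin{proof}
We construct definable families of compact sets
\[
K_p=K_p^0\supset K^1_p\supset\dots\supset K^m_p=:\Sigma_p,\qquad \dim K^j_p\le d-j,
\]
such that each point of $K_p^j$ is joined to $K_p^{j+1}$ by a curve of the required type and of length at most $2\sqrt d$.

Suppose that $K^j_p$ is given, with $j<m$. Let $U_p$ be the set of its points near which it is a $C^2$ submanifold of dimension $d-j$. For $\zeta\in U_p$, the tangent space $T_\zeta U_p$ meets the range of $G_p(\zeta)$ in a subspace of dimension at least $m-j\ge1$. By (a), we can choose a unit vector $X_p(\zeta)$ in this subspace, definably in $(p,\zeta)$. Let $b_p(\zeta)$ be the first of the vectors $\pm e_1,\dots,\pm e_d$ such that
\[
\langle b_p(\zeta),X_p(\zeta)\rangle\ge 1/\sqrt d .
\]
Let $U'_p$ be the set of points of $U_p$ near which $X_p$ is of class $C^1$ and $b_p$ is constant. Put $K_p^{j+1}=K^j_p\setminus U'_p$. All these definitions are of first order, so $(K^{j+1}_p)$ is a definable family. The set $U'_p$ is relatively open in $K^j_p$, so $K^{j+1}_p$ is compact. Its dimension is less than $d-j$ by (b).

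Starting from a point of $U_p'$, let $\zeta:[0,T)\to U'_p$ be the maximal forward integral curve of $X_p$. Since $b_p$ is locally constant on $U'_p$, it has a constant value $b$ along $\zeta$. The function $\langle b,\zeta\rangle$ takes values in $[-1,1]$ and has derivative at least $1/\sqrt d$. Hence $T\le2\sqrt d$. The curve has unit speed, so it has a limit in $K^j_p$ as $t\to T$. By maximality this limit is not in $U'_p$, so it belongs to $K^{j+1}_p$.
\end{proof}

Fix a neighborhood $\mathcal U$ of $\A^0$ on which \eqref{eq:vollow} holds with $q=Q$.

\begin{lemma}\label{lem:count}
Let $Y\subset\A^0$, $E\subset\mathcal U$, $0<\rho\le1$ and $\kappa\ge1$. Suppose that $W\le\kappa\rho^2$ on $E$, that every $x\in Y$ satisfies $d_W(x,z)\le\kappa\rho^2$ for some $z\in E$, and that $E$ is covered by $n$ Euclidean balls of radius $\kappa\rho$. Then $Y$ is covered by at most $C_\kappa\, n\rho^{d-Q}$ sets of $\delta$-diameter at most $C_\kappa\rho^2$.
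\end{lemma}

\begin{proof}
Let $\{z_l\}$ be a maximal subset of $E$ whose points are at mutual sub-Riemannian distance at least $\rho$. The open balls $\Bsr(z_l,\rho/2)$ are disjoint, and each has volume at least $c\rho^Q$. Since $|x-y|\le C\dsr(x,y)$, they lie in the union of $n$ Euclidean balls of radius $C_\kappa\rho$. So there are at most $C_\kappa n\rho^{d-Q}$ points $z_l$.

Each $z\in E$ satisfies $\dsr(z,z_l)<\rho$ for some $l$, and then $d_W(z,z_l)\le C_\kappa\rho^2$ by Lemma \ref{lem:agmon}($i$). Thus the sets $\{x\in Y: d_W(x,z_l)\le C_\kappa\rho^2\}$ cover $Y$. Lemma \ref{lem:agmon}($ii$) bounds their $\delta$-diameters.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We regard $F$ and $W$ as periodic maps on $\R^d$. The argument has four steps.

\smallskip
\noindent{\bf (1).} We prove ($ii$). Apply Lemma \ref{lem:skeleton} to the single set $K=\{\zeta\in[-1,1]^d:W(\pi\zeta)=0\}$, with $G(\zeta)=F(\pi\zeta)$. Every rest point is then joined to $E=\pi\Sigma\subset\A^0$ by a trajectory contained in $\A^0$, whose Agmon length is zero. By (c), the set $E$ is covered by $C\rho^{m-d}$ Euclidean balls of radius $\rho$. By Lemma \ref{lem:count}, the set $\A^0$ is covered by $C\rho^{m-Q}$ sets of $\delta$-diameter at most $C\rho^2$. This is ($ii$).

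\smallskip
\noindent{\bf (2).} From now on $W\in C^k$, and $D$ denotes the bound in ($i$). Let $Y\subset\A^0$ be contained in a compact subset of a $C^1$ hypersurface. We show that $\dim_H(Y,\delta)\le D$. In this step the constants may depend on $Y$.

Let $r>0$ be small and put $\rho=r^{(k+2)/4}$, so that $\rho\le r$ and $r^k\le\rho^2$. Cover $Y$ by at most $Cr^{1-d}$ cubes of the form $x_0+r[-1,1]^d$. For each of them, let $P$ be the Taylor polynomial of degree $k-1$ at $\zeta=0$ of $r^{-k}W(x_0+r\zeta)$, and let $G$ be that of degree $k$ of $F(x_0+r\zeta)$. There are constants $C_0,c_0>0$, independent of $x_0$ and of small $r$, such that on $[-1,1]^d$
\begin{gather*}
|W(x_0+r\zeta)-r^kP(\zeta)|\le C_0r^k,\qquad |F(x_0+r\zeta)-G(\zeta)|\le C_0r^{k+1},\\
|G(\zeta)v|\ge c_0|v|\qquad(v\in\R^m).
\end{gather*}
Put $K=\{\zeta\in[-1,1]^d:P(\zeta)\le C_0\}$. Then $x_0+rK$ contains all the rest points in the cube, and $W\le2C_0r^k$ on $x_0+rK$. The pairs $(K,G)$ belong to a single semialgebraic family, parametrized by the coefficients of $P$ and $G$. Let $\Sigma\subset K$ be given by Lemma \ref{lem:skeleton} for this family. By (c), the set $x_0+r\Sigma$ is covered by $C(r/\rho)^{d-m}$ Euclidean balls of radius $\rho$, where $C$ does not depend on $x_0$ or $r$.

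Let $x\in Y$ lie in the cube. Lemma \ref{lem:skeleton} gives a curve $\widetilde\gamma=x_0+r\zeta$ in $x_0+rK$ that goes from $x$ to $x_0+r\Sigma$, with
\[
\dot{\widetilde\gamma}=G(\zeta)u,\qquad \int|u|\,dt\le \frac{2m\sqrt d}{c_0}\,r .
\]
Let $\gamma$ be the trajectory of the true system that starts at $x$ with control $u$, and let $z(x)$ be its end-point. Since $|\dot{\widetilde\gamma}-F(\widetilde\gamma)u|\le C_0r^{k+1}|u|$, Gronwall's lemma gives $|\gamma-\widetilde\gamma|\le Cr^{k+2}$. Hence $W\le Cr^k$ along $\gamma$, and
\[
W(z(x))\le C\rho^2,\qquad d_W(x,z(x))\le Cr^{k/2+1}=C\rho^2 .
\]
Moreover, $z(x)$ is within Euclidean distance $C\rho$ of $x_0+r\Sigma$. It is also within distance $Cr$ of $x$, so it lies in $\mathcal U$ for small $r$.

We can thus apply Lemma \ref{lem:count} to $E=\{z(x):x\in Y\}$, with $n\le Cr^{1-d}(r/\rho)^{d-m}$. We find that $Y$ is covered by at most
\[
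Cr^{1-m}\rho^{m-Q}=C(\rho^2)^{-D}
\]
sets of $\delta$-diameter at most $C\rho^2$. Therefore $\dim_H(Y,\delta)\le D$.

\smallskip
\noindent{\bf (3).} Let $Y_0$ be the set of rest points at which all the derivatives $f_{i_1}\cdots f_{i_j}W$ with $j\le k-1$ vanish. Let $\gamma$ be a unit speed trajectory with $\gamma(0)=x\in Y_0$. By downward induction on $j$, starting from $j=k$, we get
\[
|f_{i_1}\cdots f_{i_j}W(\gamma(t))|\le Ct^{k-j}\qquad(0\le j\le k).
\]
The case $j=0$ gives $d_W(x,y)\le C\dsr(x,y)^{(k+2)/2}$. By \eqref{eq:vollow}, the set $Y_0$ is covered by $Cr^{-Q}$ sub-Riemannian balls of radius $r$ centered in $Y_0$. With Lemma \ref{lem:agmon}($ii$) we obtain
\[
\dim_H(Y_0,\delta)\le\frac{2Q}{k+2}.
\]
The inequality $2Q/(k+2)\le D$ is equivalent to $(k-2)(Q-m)\ge4$. It holds because $k\ge4$ and $Q-m\ge2$.

\smallskip
\noindent{\bf (4).} Let $x\in\A^0\setminus Y_0$. Choose a derivative $f_{i_1}\cdots f_{i_j}W$ of least order that does not vanish at $x$, so that $1\le j\le k-1$. The function $g=f_{i_2}\cdots f_{i_j}W$ is of class $C^1$, with $g(x)=0$ and $Dg(x)\ne0$. There are finitely many such functions $g$, and each set $\{g=0,\ Dg\neq0\}$ is a $\sigma$-compact $C^1$ hypersurface. So $\A^0\setminus Y_0$ is a countable union of sets of the type considered in step (2). Together with step (3), this proves ($i$).
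\end{proof}

\subsection{The whole quotient}

Under {\bf (S)}, the remaining static classes can be handled as in the Tonelli case. The proof below adapts Mather's quadratic estimate and the use of transversal sections in \cite{M1} and \cite[Section 3.1]{FFR}.

\begin{theorem}\label{thm:whole}
Assume {\bf (F)}, {\bf (L)} and {\bf (S)}. Then $\dim_H(\MQ\setminus\MQ^0)\le(d-1)/2$. Consequently, if $W\in C^\infty(\T^d)$, then
\[
\dim_H\MQ\le\tfrac12\max\{Q-m,\ d-1\}.
\]
\end{theorem}

\begin{proof}
Let $x\in\A\setminus\A^0$. We first construct a piece of static curve that starts at $x$, as in \cite[Theorem 3.2]{CM}. Take closed trajectories $\gamma_n:[0,t_n]\to\T^d$ based at $x$, with $t_n\to\infty$ and $\ell(\gamma_n)\to0$. Since $\ell(\gamma_n|_{[1,t_n]})$ is bounded below, the controls are bounded in $L^\sigma(0,1)$. Along a subsequence they converge weakly to a control $u$, and $\gamma_n$ converges uniformly on $[0,1]$ to the corresponding trajectory $\gamma$. Put $x'=\gamma(1)$. By convexity, $\ell(\gamma)\le\liminf\ell(\gamma_n|_{[0,1]})$. Joining $x'$ to $\gamma_n(1)$ by a geodesic, we get $\PB(x',x)\le\liminf\ell(\gamma_n|_{[1,t_n]})$. Hence
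\[
\ell(\gamma)+\PB(x',x)\le0 .
\]
If $\gamma$ were constant, this would read $W(x)\le0$. So $\gamma$ is not constant.

Let $\beta$ be a trajectory from $x$ to $x'$, of any duration, and let $z$ be a point on it. By \eqref{eq:conc},
\begin{equation}\label{eq:beta}
0\le\delta(x,z)\le\ell(\beta)+\PB(x',x)\le\ell(\beta)-\ell(\gamma).
\end{equation}
Thus $\gamma$ minimizes $\ell$ among all trajectories from $x$ to $x'$. Taking $\beta=\gamma$ and using $\PB(z,z)\le\delta(x,z)$, we see that $\gamma$ lies in $\A$, and in the static class of $x$. Comparison with geodesics gives $\ell(\gamma|_{[a,b]})\le C\int_a^b|u|\,dt$ for all $a<b$. So $K_1|u|^\sigma-K_2-\alpha\le C|u|$ almost everywhere, and $u$ is bounded.

Some coordinate of $\gamma$ takes an interval of values. Hence there is $\tau\in(0,1)$ such that $y=\gamma(\tau)$ differs from $x$ and $x'$ and lies on one of the countably many tori $\Pi_{i,q}=\{x_i=q\}$, $q\in\mathbb Q$. The restrictions of $\gamma$ to $[0,\tau]$ and $[\tau,1]$ are nonconstant minimizers. By {\bf (S)} they are not singular.

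We can therefore choose bounded controls $v_1,\dots,v_d$ on $[0,\tau]$ with the following property. The map that sends $\lambda\in\R^d$ to the position at time $\tau$ of the trajectory from $x$ with control $u+\sum\lambda_iv_i$ is a local diffeomorphism at $0$. We do the same on $[\tau,1]$, solving the state equation backward from $x'$. For $z$ near $y$ this gives a trajectory $\beta_z$ from $x$ to $x'$ through $z$, with $\beta_y=\gamma$. Since all the controls are bounded, $\phi(z)=\ell(\beta_z)-\ell(\gamma)$ is of class $C^2$. By \eqref{eq:beta}, $\phi\ge0=\phi(y)$. Therefore, for $z$ near $y$,
\[
\delta(y,z)\le\delta(y,x)+\delta(x,z)\le\phi(z)\le C_y|z-y|^2 .
\]

We have shown that every class in $\MQ\setminus\MQ^0$ meets one of the countably many sets
\[
\big\{y\in\A\cap\Pi_{i,q}:\ \delta(y,z)\le n|y-z|^2\ \text{ whenever }|y-z|\le1/n\big\}.
\]
Each of them has Hausdorff dimension at most $(d-1)/2$ with respect to $\delta$. The last assertion now follows from Theorem \ref{thm:main}.
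\end{proof}

\section{Nondegenerate wells and optimality}\label{sec:wells}

\subsection{Comparison with the sub-Riemannian distance}

\begin{definition}[{\bf Nondegenerate well}]
We say that a mechanical Lagrangian with $W\in C^\infty(\T^d)$ has a nondegenerate well if the horizontal Hessian $S(x)=(f_if_jW(x))_{1\le i,j\le m}$ is positive definite at every $x\in\A$.
\end{definition}

The matrix $S$ is symmetric on $\A$, because $DW=0$ there. Without constraints this condition would force $\A$ to be finite. Here it only forces $\A$ to lie in a submanifold of dimension $d-m$.

\begin{theorem}\label{thm:well}
Assume {\bf (F)}, and let $L$ be mechanical with a nondegenerate well.
\begin{itemize}
\item[($i$)] For all $x,x'\in\A$ we have $c\,\dsr(x,x')^2\le\delta(x,x')\le C\,\dsr(x,x')^2$. In particular, $\MQ$ is homeomorphic to $\A$.
\item[($ii$)] Suppose also that $Q(\cdot)$ is constant on $\A$ and that $\A$ has positive Euclidean $(d-m)$-dimensional measure. Then $\mathcal H^{(Q-m)/2}(\MQ)>0$ and $\dim_H\MQ=(Q-m)/2$.
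\end{itemize}
\end{theorem}

The proof uses coordinates adapted to the well. Near $\A$ the matrix $S$ is invertible. So the equations $f_1W=\dots=f_mW=0$ define there a smooth submanifold $N\supset\A$ of dimension $d-m$, with $T_yN\oplus\Delta_y=\R^d$. For $\xi\in\R^m$, let $e^{tF\xi}$ be the flow of the vector field $F\xi=\sum\xi_if_i$, and put
\[
\Psi(\xi,y)=e^{F\xi}(y)\qquad(\xi\in\R^m,\ y\in N).
\]
This map is a local diffeomorphism at the points of the compact set $\{0\}\times\A$, and it is injective on that set. So $(\xi,y)$ are coordinates on a neighborhood $\Omega$ of $\A$. The function $t\mapsto W(e^{tF\xi}(y))$ is nonnegative, has zero derivative at $0$, and has second derivative $\langle S(e^{tF\xi}(y))\xi,\xi\rangle$. After shrinking $\Omega$ we therefore have
\begin{equation}\label{eq:coerc}
W(\Psi(\xi,y))\ge c|\xi|^2\qquad\text{on }\Omega .
\end{equation}
We may also assume that the coordinates have bounded derivatives on $\Omega$.

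\begin{lemma}\label{lem:coord}
Let $\gamma=\Psi(\xi,y)$ be a trajectory in $\Omega$ with control $u$. Then $|\dot\xi-u|\le C|\xi||u|$ and
\begin{equation}\label{eq:ydot}
\dot y=\sum_{j=0}^{s-1}\Big(\frac{1}{j!}\ad^j_{F\xi}(Fu)-\frac{1}{(j+1)!}\ad^j_{F\xi}(F\dot\xi)\Big)(y)+O(|\xi|^s|u|),
\end{equation}
where $\xi$, $\dot\xi$ and $u$ are treated as constants in the brackets.
\end{lemma}

\begin{proof}
For vector fields $X,Y$, the variation of constants formula gives
\[
\frac{d}{d\eps}\Big|_{\eps=0}e^{X+\eps Y}(y)=De^X(y)\int_0^1\big((e^{\tau X})^*Y\big)(y)\,d\tau ,
\]
where the star denotes the pull-back. Differentiating $\gamma=e^{F\xi}(y)$ in time, we obtain
\[
\dot y=\big((e^{F\xi})^*(Fu)\big)(y)-\int_0^1\big((e^{\tau F\xi})^*(F\dot\xi)\big)(y)\,d\tau .
\]
Now $\frac{d}{d\tau}(e^{\tau X})^*Y=(e^{\tau X})^*[X,Y]$ and $|\dot\xi|\le C|u|$, so Taylor's formula yields \eqref{eq:ydot}. The term with $j=0$ is $F(y)(u-\dot\xi)$, and all the others are $O(|\xi||u|)$. Since $\dot y\in T_yN$, projection onto $\Delta_y$ along $T_yN$ gives $|u-\dot\xi|\le C|\xi||u|$.
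\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:well}]
The upper bound in ($i$) follows from Lemma \ref{lem:agmon}. For the lower bound, let $\gamma$ go from $x\in\A$ to $x'\in\A$ with Agmon length at most $\eps$. We must show that $\dsr(x,x')\le C\sqrt\eps$. Since $\dsr$ is bounded, we may assume that $\eps$ is small.

In order to leave $\Omega$, the curve would have to cross a shell of fixed width around $\A$ on which $W\ge c$. So $\gamma$ stays in $\Omega$, and we write $\gamma=\Psi(\xi,y)$. At both ends $\xi=0$, so $y$ goes from $x$ to $x'$. By \eqref{eq:coerc},
\begin{equation}\label{eq:apriori}
\int|\xi||u|\,dt\le C\eps,\qquad \sup|\xi|^2\le2\int|\xi||\dot\xi|\,dt\le C\eps .
\end{equation}
Expand the brackets in \eqref{eq:ydot}, and write the remainder as a combination of the spanning fields $f_I$, $|I|\le s$. By Lemma \ref{lem:coord} we get $\dot y=\sum a_If_I(y)$ with
\[
|a_I|\le C|\xi||u|\quad\text{if }|I|=1,\qquad |a_I|\le C|\xi|^{|I|-1}|u|\quad\text{if }|I|\ge2 .
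\]
By \eqref{eq:apriori}, $\int|a_I|\,dt\le C\eps^{|I|/2}$ for every $I$. Proposition \ref{prop:nsw}($ii$) gives $\dsr(x,x')\le C\sqrt\eps$, and ($i$) is proved.

For ($ii$), let $\nu$ be the surface measure of $N$, restricted to $\A$. By assumption $\nu\neq0$. If $x\in\A$ and $r$ is small, then $\Psi$ maps $\{|\xi|<r\}\times(\A\cap\Bsr(x,r))$ into $\Bsr(x,2r)$. By \eqref{eq:volup},
\[
r^m\,\nu(\Bsr(x,r))\le Cr^Q .
\]
In view of ($i$), every subset of $\A$ of small $\delta$-diameter $\eta$ has $\nu$-measure at most $C\eta^{(Q-m)/2}$. Hence $\mathcal H^{(Q-m)/2}(\MQ)\ge c\,\nu(\A)>0$. The upper bound on the dimension is given by Theorem \ref{thm:main}, since $\MQ=\MQ^0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
For every $F$ satisfying {\bf (F)} there is a smooth mechanical Lagrangian whose Mather quotient is homeomorphic to a closed ball of $\R^{d-m}$ and has Hausdorff dimension $(Q-m)/2$. If $d=3$ and $\Delta$ is a contact distribution, then the maximum of $\dim_H\MQ$ over all smooth Lagrangians satisfying {\bf (L)} is equal to $1$.
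\end{corollary}

\begin{proof}
Let $x_0$ be a point near which $Q(\cdot)$ is constant, for instance a minimum point of $Q(\cdot)$. Choose affine coordinates $(z,y)\in\R^m\times\R^{d-m}$ centered at $x_0$ such that $\Delta_{x_0}=\R^m\times\{0\}$. Let $w\ge0$ be a smooth function of $y$ that vanishes exactly on a small closed ball around $0$. Take a smooth $W$ that equals $|z|^2+w(y)$ on a neighborhood of $\{0\}\times\{w=0\}$ and is positive elsewhere. If the ball is small enough, then $dz$ is injective on $\Delta$ along $\A$, so the well is nondegenerate, and Theorem \ref{thm:well} applies. In the contact case $Q=4$ and $m=2$, and the upper bound comes from Theorem \ref{thm:whole}.
\end{proof}

\begin{remark}\em
If $m=2$, then $\dim\Delta^2_x\le3$ and $\dim\Delta^3_x\le5$, so that $Q\ge4d-10$. For $d\ge7$, the Mather quotient in Corollary \ref{cor:sharp} then has dimension at least $2d-6$, which exceeds the dimension of the state space.
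\end{remark}

\subsection{Systems of step two}

In step two, the constants in Theorem \ref{thm:well}($i$) can be replaced by an exact first order expansion. For $\lambda\in\Delta_x^\perp$, let $B_\lambda$ be the skew-symmetric $m\times m$ matrix with entries $\langle\lambda,[f_i,f_j](x)\rangle$. For $x\in\A$ and $v\in\R^d$ define
\begin{gather*}
\Lambda(x)=\big\{\lambda\in\Delta_x^\perp:\ \omega^2\,\mathrm{Id}+S(x)-\mathrm i\,\omega B_\lambda\ge0\ \text{ for all }\omega\in\R\big\},\\
\|v\|_x=\sup_{\lambda\in\Lambda(x)}\langle\lambda,v\rangle .
\end{gather*}
The inequality is between Hermitian matrices. It is a frequency condition of the kind used in linear quadratic control \cite{Wi}.

\begin{theorem}\label{thm:finsler}
Assume {\bf (F)}, and let $L$ be mechanical with a nondegenerate well. Let $x_0\in\A$ be such that $\Delta^2_{x_0}=\R^d$ and $\A=N$ near $x_0$. Then $\|\cdot\|_{x_0}$ is a norm on $T_{x_0}N$, and
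\[
\delta(x,x')=2\|x'-x\|_{x_0}+o(|x'-x|)\qquad\text{as }x,x'\to x_0\text{ in }\A .
\]
If $d=3$, then $\|v\|_{x_0}=(\sqrt{\mu_1}+\sqrt{\mu_2})\,|\langle\theta,v\rangle|$, where $\mu_1,\mu_2$ are the eigenvalues of $S(x_0)$ and $\theta\in\Delta^\perp_{x_0}$ is normalized by $\langle\theta,[f_1,f_2](x_0)\rangle=1$.
\end{theorem}

\begin{proof}
Put $S=S(x_0)$ and $V=T_{x_0}N$, and let $\varpi$ be the projection of $\R^d$ onto $V$ along $\Delta_{x_0}$. For an absolutely continuous loop $\xi$ in $\R^m$ based at $0$, set
\[
J(\xi)=\int\langle S\xi,\xi\rangle^{1/2}|\dot\xi|\,dt,\qquad h(\xi)=\frac12\int\varpi\big([F\xi,F\dot\xi](x_0)\big)\,dt .
\]
For $v\in V$ let $\mathsf n(v)=\inf\{J(\xi):h(\xi)=v\}$. The triangle with vertices $0,a,b$ has $h=\frac12\varpi([Fa,Fb](x_0))$, and these vectors span $V$. Both $J$ and $h$ are additive under concatenation and quadratic under dilation, and time reversal changes only the sign of $h$. Moreover $|h|\le CJ$. It follows that $\mathsf n$ is a norm on $V$.

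\smallskip
\noindent{\bf (1).} Let $v=\varpi(x'-x)$, so that $|v|$ is comparable to $|x'-x|$. We show that $d_W(x,x')=\mathsf n(v)+o(|v|)$.

Since $W=0$ on $N$ near $x_0$, we have $2W(\Psi(\xi,y))=\langle S(y)\xi,\xi\rangle+O(|\xi|^3)$ there. Let $\gamma=\Psi(\xi,y)$ be a trajectory that starts at $x$, such that $\xi$ is a loop with $J(\xi)\le C|v|$. Then $\sup|\xi|^2\le C|v|$, and $\sup|y-x|\le C|v|$ by Lemma \ref{lem:coord}. So $\gamma$ tends uniformly to $x_0$. We apply $\varpi$ to \eqref{eq:ydot}, and we use $\varpi F(y)=O(|y-x_0|)$ and $u=\dot\xi+O(|\xi||\dot\xi|)$. Denoting the end-point of $\gamma$ by $x''\in\A$, we find
\begin{equation}\label{eq:model}
\varpi(x''-x)=h(\xi)+o(|v|),\qquad \int\sqrt{2W(\gamma)}\,|u|\,dt=J(\xi)+o(|v|).
\end{equation}

By Lemma \ref{lem:agmon}($i$) and \eqref{eq:step2}, we have $d_W(x,x')\le C|v|$. Take a trajectory from $x$ to $x'$ of Agmon length at most $d_W(x,x')+|v|^2$. By \eqref{eq:apriori} it is of the type just considered. So \eqref{eq:model} gives $d_W(x,x')\ge\mathsf n(v)+o(|v|)$.

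Conversely, take a loop $\xi$ with $h(\xi)=v$ and $J(\xi)\le\mathsf n(v)+|v|^2$. By Lemma \ref{lem:coord}, the linear map $u\mapsto\dot\xi$ is invertible for small $\xi$. So $\xi$ lifts to a trajectory $\Psi(\xi,y)$ that starts at $x$, and the bounds above keep this trajectory in $\Omega$. By \eqref{eq:model}, its end-point satisfies $|x''-x'|=o(|v|)$. Using Lemma \ref{lem:agmon}($i$) and \eqref{eq:step2} again, we get $d_W(x'',x')=o(|v|)$. Hence $d_W(x,x')\le\mathsf n(v)+o(|v|)$.

\smallskip
\noindent{\bf (2).} We identify the dual of $V$ with $\Delta_{x_0}^\perp$ and compute the dual unit ball of $\mathsf n$. A covector $\lambda$ belongs to it if and only if $\int\langle\xi,B_\lambda\dot\xi\rangle\,dt\le2J(\xi)$ for every loop $\xi$. The left-hand side does not depend on the parametrization. As in Lemma \ref{lem:agmon}, the number $2J(\xi)$ is the infimum of $\int(|\dot\xi|^2+\langle S\xi,\xi\rangle)\,dt$ over all parametrizations. So the condition is equivalent to
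\[
\int_\R\big(|\dot\xi|^2+\langle S\xi,\xi\rangle-\langle\xi,B_\lambda\dot\xi\rangle\big)\,dt\ge0
\]
for all compactly supported Lipschitz maps $\xi:\R\to\R^m$, and hence, by density, for all $\xi\in H^1(\R;\R^m)$. By Plancherel's theorem this means that $\lambda\in\Lambda(x_0)$. Therefore $\mathsf n(v)=\|v\|_{x_0}=\|x'-x\|_{x_0}$, and the expansion follows from $\delta=2d_W$.

Finally, let $d=3$, so that $m=2$, and write $\lambda=b\,\theta$. The matrix that defines $\Lambda(x_0)$ has positive trace, and its determinant is $(\omega^2+\mu_1)(\omega^2+\mu_2)-b^2\omega^2$. This is nonnegative for all $\omega$ if and only if $|b|\le\sqrt{\mu_1}+\sqrt{\mu_2}$.
\end{proof}

We end with two examples. The first shows that the dependence on $k$ in Theorem \ref{thm:main} cannot be improved in general. The second shows that {\bf (S)} cannot be removed from Theorem \ref{thm:whole}.

\begin{example}\label{ex:cantor}\em
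Let $m\ge2$, $k\ge4$ and $d=m+1$. Put
\[
f_1=\cos x_3\,\partial_1+\sin x_3\,\partial_2,\qquad f_i=\partial_{i+1}\quad(2\le i\le m),
\]
so that $Q(x)=m+2$ everywhere. Construct a Cantor set $\mathcal K\subset[0,1]$ by removing, at stage $n\ge1$, a central gap of length $g_n=2^{-n}n^{-2}$ from each of the $2^{n-1}$ remaining intervals. This is possible because $\sum2^{n-1}g_n<1$. Let $\psi\in C^\infty(\R)$ be positive on $(0,1)$ and zero elsewhere. Set $w=0$ on $\mathcal K$ and
\[
w(t)=n^{-2}g_n^k\,\psi\big((t-t_0)/g_n\big)\quad\text{on each gap }(t_0,t_0+g_n)\text{ of stage }n .
\]
The contribution of stage $n$ has $C^k$ norm $O(n^{-2})$, so $w\in C^k$. Let $a(t)=\int_0^t\sqrt{2w}$ for $t\in[0,1]$. Extend $w$ to $\T$ by a smooth bump that is positive on $(1,2\pi)$ and so large that $\int_1^{2\pi}\sqrt{2w}\ge a(1)$. Consider the mechanical Lagrangian with
\[
W(x)=1-\cos x_3+\sum_{i\ne2,3}w(x_i).
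\]

Along every trajectory, both $|\dot x_2|$ and $\sqrt{2w(x_i)}\,|\dot x_i|$, $i\ne2,3$, are at most $\sqrt{2W}|u|$. Hence $x\mapsto(x_2,(a(x_i))_{i\neq2,3})$ induces a Lipschitz map from $\MQ$ onto $\T\times a(\mathcal K)^{m-1}$. The set $a(\mathcal K)$ is a Cantor set whose gaps of stage $n$ have length
\[
b_n=c\,n^{-k-3}\,2^{-n(k+2)/2}.
\]
Give mass $2^{-n}$ to each of its $2^n$ pieces of stage $n$. An interval shorter than $b_n$ meets at most one of these pieces, so it has mass at most $2^{-n}$. By the mass distribution principle, $\dim_Ha(\mathcal K)\ge2/(k+2)$. The Hausdorff dimension of a product is at least the sum of the dimensions of its factors (see \cite{Fa} for both facts). Together with Theorem \ref{thm:main}, this gives
\[
\dim_H\MQ^0=1+\frac{2(m-1)}{k+2}=\frac{Q-m}{2}+\frac{2(m-1)}{k+2}.
\]

If the factor $n^{-2}g_n^k$ is replaced by $e^{-n^2}$, then $W$ is smooth and $a(\mathcal K)$ is still infinite, so $\mathcal H^1(\MQ^0)=\infty$. Thus Theorem \ref{thm:main}($ii$) does not extend to smooth data.
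\end{example}

\begin{example}\em
On $\T^3$ consider the system of Martinet type and the Lagrangian
\[
f_1=\partial_1+\sin^2x_2\,\partial_3,\quad f_2=\partial_2,\qquad L=\tfrac12(u_1-1)^2+\tfrac12u_2^2+\tfrac12\sin^2x_2 .
\]
Here {\bf (F)} and {\bf (L)} hold and $Q(x)\le5$, so the bound of Theorem \ref{thm:whole} would be at most $3/2$. The torus $\{x_2=0\}$ is filled by closed trajectories of zero action. So $\alpha=0$ and this torus lies in $\A$. Along every trajectory,
\[
\Big|\frac{d}{dt}\sin^2x_2\Big|\le2L,\qquad -u_1\le \frac L2,\qquad u_1\sin^2x_2\le3L .
\]
Consider a trajectory of action $\ell$ that starts on $\{x_2=0\}$. Along it $\sin^2x_2\le2\ell$, and the increment $\int u_1\sin^2x_2\,dt$ of the lifted coordinate $x_3$ lies in $[-\ell^2,3\ell]$. If the trajectory goes from $(0,0,a)$ to $(0,0,a-\eta)$ with $0<\eta\le1$, then this increment is at most $-\eta$ or at least $2\pi-\eta$. In both cases $\ell\ge\sqrt\eta$. Since $\PB\ge0$, we conclude that
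\[
\delta\big((0,0,a),(0,0,a')\big)\ge|a-a'|^{1/2}\qquad(|a-a'|\le1),
\]
and therefore $\dim_H\MQ\ge2$.
\end{example}

\end{document}
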